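\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\spn}{span}

\title{On Linear Identifiability by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model is linearly identifiable when its predictions determine its learned
representations up to a change of basis. Roeder, Metz and Kingma (2020) gave a
diversity condition for this property in softmax models with inner-product
scores. Their proof and its later refinements select reference points and solve
linear systems. We replace these steps with one dimension count. Two models of
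width $M$ that make the same predictions span two orthogonal subspaces of
$\R^{2M}$, and diversity forces each to be the graph of a matrix. This gives both
changes of basis, their invertibility and their duality at once. The 2020
statement omits a translation of the target representation and is false without
it. We prove the corrected statement that is now standard, and recover the
original conclusion exactly when it holds.
\end{abstract}

\section{Introduction}

Classifiers, contrastive learners and language models commonly score a target
$y$ against an input $x$ by an inner product $f(x)^\top g(y)$ of learned vectors.
The vectors are then reused for other tasks, so one wants to know how far they
are determined by the predictions that they were trained to make.

Theorem~1 of \citet{roeder} answers this question: if the representations are
sufficiently diverse, little freedom remains beyond a change of basis. The
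original proof solves one linear system for $f$, solves a larger one involving
log-partition functions for $g$, and ends with a case analysis of elementary row
operations. Later proofs are shorter, but they still select reference points and
treat $f$, invertibility and $g$ in turn. We instead place the two models side by
side in one vector space, where equality of predictions becomes orthogonality.
Section~\ref{sec:related} compares the arguments.

Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:analysis}, we prove the theorem by a single dimension
count. The proof selects no reference points and solves no linear system. It
assumes diversity of only one of the two models.
\item In Section~\ref{sec:diversity}, we check that the original hypotheses imply
ours, and apply the same argument to models that agree only on part of their
domain.
\item In Section~\ref{sec:varieties}, we give settings in which the translation
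vanishes. Appendix~\ref{app:examples} shows that in general it cannot be omitted.
\end{itemize}

\section{Model Family}

We use the family of \citet{roeder}. Section and appendix numbers for that paper
refer to its July 2020 arXiv version.

\subsection{Data Model}

Inputs $x$ range over a nonempty set $\X$ and targets $y$ over a nonempty set
$\Y$. Either may be infinite. A prediction is made among a finite set of
candidates $S\subseteq\Y$. Let $\mathcal S$ be a family of candidate sets in which
every two targets occur together at least once. For example, $\mathcal S$ may
consist of all nonempty finite subsets, of all subsets of a fixed size $K$ with
$2\le K\le|\Y|$, or of a finite $\Y$ alone. Candidate sets that depend on the
input are treated in Section~\ref{sec:diversity}.

\subsection{Canonical Discriminative Form}

A parameter $\theta$ specifies functions $f:\X\to\R^M$ and $g:\Y\to\R^M$, and
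hence probabilities
\begin{equation}\label{eq:model}
p(y\mid x,S)=\frac{\exp\big(f(x)^\top g(y)\big)}
{\sum_{z\in S}\exp\big(f(x)^\top g(z)\big)},\qquad y\in S .
\end{equation}
Write $\Delta g(a,b)=g(a)-g(b)$. For $a,b\in S$, the log-odds of $a$ against $b$
are
\begin{equation}\label{eq:odds}
\log\frac{p(a\mid x,S)}{p(b\mid x,S)}=f(x)^\top\Delta g(a,b).
\end{equation}
We compare two parameters $\theta^*$ and $\theta'$, and mark their functions with
a star and a prime. The equation $p'=p^*$ means equality for all $x\in\X$,
$S\in\mathcal S$ and $y\in S$.

\section{Model Identifiability}

We first record the changes of representation that leave \eqref{eq:model} fixed,
and then show that a diverse model admits no others.

\subsection{Equivalence of Learned Representations}

\begin{definition}\label{def:equiv}
Write $\theta'\sim\theta^*$ if there are $M\times M$ matrices $A,B$ with
$A^\top B=I$, and a vector $c\in\R^M$, such that for all $x$ and $y$
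\[
f'(x)=Af^*(x),\qquad g'(y)=Bg^*(y)+c .
\]
\end{definition}

The condition $A^\top B=I$ makes both matrices invertible. If
$\theta'\sim\theta^*$, then the scores of the two models differ by $f'(x)^\top c$.
This does not depend on $y$, so $p'=p^*$.

The relation printed in \citet{roeder} asks for invertible $A$ and $B$, with no
link between them and no vector $c$. Their hypotheses do not exclude a
translation (Appendix~\ref{app:shift}), so some allowance for $c$ is necessary.
Later statements make this allowance by subtracting the value of $g$ at a fixed
target \citep{marconato,nielsen25,nielsen26}, which amounts to
Definition~\ref{def:equiv}.

\subsection{Identifiability Analysis}\label{sec:analysis}

Following \citet{marconato}, we say that $\theta^*$ satisfies the \emph{diversity
condition} if the vectors $f^*(x)$ span $\R^M$ and the vectors $\Delta g^*(a,b)$
span $\R^M$.

\begin{theorem}\label{th:main}
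If $\theta^*$ satisfies the diversity condition, then for every $\theta'$,
\[
p'=p^*\;\Longrightarrow\;\theta'\sim\theta^* .
\]
\end{theorem}

\begin{proof}
Consider the subspaces of $\R^{2M}$
\[
U=\spn_{x}\big(f^*(x),\,f'(x)\big),\qquad
V=\spn_{a,b}\big(-\Delta g^*(a,b),\,\Delta g'(a,b)\big).
\]
By \eqref{eq:odds}, the inner product of a generator of $U$ with a generator of
$V$ is the difference between the log-odds of the two models, which is zero.
Hence $U\perp V$, and $\dim U+\dim V\le 2M$.

By diversity, projection to the first $M$ coordinates maps each of $U$ and $V$
onto $\R^M$. So both have dimension exactly $M$, and the projection is bijective
on each. In other words, there are matrices $A$ and $B$ with
\[
U=\{(s,As):s\in\R^M\},\qquad V=\{(-t,Bt):t\in\R^M\}.
\]
For the generators this says that $f'=Af^*$ and $\Delta g'=B\,\Delta g^*$, so
$g'-Bg^*$ is constant. Finally, $U\perp V$ says that $(As)^\top Bt=s^\top t$ for
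all $s,t$, so $A^\top B=I$.
\end{proof}

The conclusion in its original form can now be read off.

\begin{corollary}\label{cor:linear}
Let $\theta^*$ be diverse and $p'=p^*$. Then $g'$ is an invertible linear image of
$g^*$ if and only if $c=0$. This is the case if both models satisfy $g(y_0)=0$
for a fixed $y_0$, or if $\Y$ is finite and both satisfy $\sum_y g(y)=0$.
\end{corollary}

\begin{proof}
If $c=0$, then $g'=Bg^*$. If $g'=Cg^*$, then $C$ and $B$ agree on the spanning
vectors $\Delta g^*(a,b)$, so $C=B$ and $c=0$. For the last claim, evaluate
$g'=Bg^*+c$ at $y_0$, or sum it over $\Y$.
\end{proof}

Either normalization can be imposed on any model without changing $f$ or $p$.

\subsection{Discussion of Diversity Condition}\label{sec:diversity}

\paragraph{The original hypotheses.}
\citet[Section 3.2 and Appendix C.1]{roeder} make two assumptions, each about
both models. Let $Z(x,S)$ be the logarithm of the denominator in
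\eqref{eq:model}.
\begin{itemize}
\item[(D1)] For each $x$, there are $M$ pairs $(a_i,b_i)$, each lying in a
candidate set that occurs with $x$ in the data, such that the matrices $L^*$ and
$L'$ with columns $\Delta g^*(a_i,b_i)$ and $\Delta g'(a_i,b_i)$ are invertible.
\item[(D2)] For each $y$, there are $M+1$ pairs $(x_i,S_i)$ that occur with $y$ in
the data such that, for each model, the matrix with columns
$\big(-Z(x_i,S_i),\,f(x_i)\big)$ is invertible.
\end{itemize}
By (D1), the vectors $\Delta g^*(a,b)$ span $\R^M$. The last $M$ rows of the
matrix in (D2) are independent, so the vectors $f^*(x)$ span $\R^M$ as well.
Theorem~\ref{th:main} therefore applies under the original hypotheses.

\paragraph{Partial agreement.}
Two models may be known to coincide only on the support of a data distribution.
Say that they \emph{agree at} $(x,(a,b))$ if the right side of \eqref{eq:odds} is
the same for both. This holds as soon as they make the same prediction at $x$ for
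one candidate set containing $a$ and $b$.

\begin{proposition}\label{prop:partial}
Let $P_0\subseteq\Y\times\Y$, and suppose that the models agree on
$\X\times P_0$.
\begin{itemize}
\item[(a)] If $P_0$ contains $M$ pairs for which $L^*$ and $L'$ are invertible,
then $f'=Af^*$ for an invertible matrix $A$.
\item[(b)] Suppose that the models also agree on $X_0\times P$, where
$X_0\subseteq\X$ and $P\supseteq P_0$ is the edge set of a connected graph on
$\Y$. If $f^*(X_0)$ and $\Delta g^*(P_0)$ each span $\R^M$, then
$\theta'\sim\theta^*$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The $M$ vectors $(-\Delta g^*,\Delta g')$ span $\{(-t,Bt):t\in\R^M\}$, where
$B=L'(L^*)^{-1}$ is invertible. Each $(f^*(x),f'(x))$ is orthogonal to this space,
so $f^*=B^\top f'$.

(b) Run the dimension count of Theorem~\ref{th:main} with the generators indexed
by $\X$ and $P_0$. It gives $f'=Af^*$ on $\X$. Run it with those indexed by $X_0$
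and $P$. It gives $f'=A_1f^*$ on $X_0$ and $\Delta g'=B\,\Delta g^*$ on $P$, with
$A_1^\top B=I$. Since $f^*(X_0)$ spans, $A_1=A$. Since $P$ is connected,
$g'-Bg^*$ is constant.
\end{proof}

Part (a) is the original argument for $f$ in the present language. We include it
because it does not require $f^*$ to span. Part (b) covers equality on the support
of the data whenever the witnesses in (D1) and (D2) can be chosen independently of
$x$ and $y$: take $P_0=\{(a_i,b_i)\}$, $X_0=\{x_i\}$ and $P=\Y\times\Y$. Some such
overlap is necessary. If equality holds only on the support and the witnesses may
vary freely, even the conclusion for $f$ fails (Appendix~\ref{app:support}).

\section{Varieties of Linearly Identifiable Models}\label{sec:varieties}

Throughout this section, $\theta^*$ is diverse and $p'=p^*$.

\paragraph{Classifiers and Language Models.}
Here $\mathcal S=\{\Y\}$, and the vectors $g(y)$ are the rows of the output layer.
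Theorem~\ref{th:main} determines the final hidden representation up to an
invertible matrix. By Corollary~\ref{cor:linear}, the same is true of the output
layer once its rows are centered.

\paragraph{Contrastive Learning.}
Let $\mathcal S$ consist of all sets of $K\ge2$ targets. The differences
$\Delta g^*(a,b)$ that span $\R^M$ may come from different candidate sets, so no
relation between $K$ and $M$ is needed.

\paragraph{Metric Learning with a Shared Encoder.}
Suppose that $\X=\Y$ and that $f=g$ in both models, as in \citet{sohn}. Then
$A\,\Delta g^*=\Delta g'=B\,\Delta g^*$, so $A=B$ and hence $c=0$. The original
conclusion holds without normalization, and $A$ is orthogonal.
\citet{zimmermann} obtain a related orthogonal identifiability result for
encoders with values on a sphere.

\section{Related Work}\label{sec:related}

The statement of Theorem~\ref{th:main} is not new. It goes back to \citet{roeder}
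and, for conditional energy-based models, to \citet{khemakhem}. Both build on work
in nonlinear ICA \citep{hyvarinen}. The form proved here, with one-sided diversity
and dual matrices, appears in \citet[Corollary 6]{marconato} and
\citet[Theorem 2.2]{nielsen26}. Our starting point, Equation~\eqref{eq:odds}, is
that of \citet{roeder}.

The closest earlier proofs are those of \citet[Theorem B.4]{lachapelle} and
\citet[Theorem 3.2]{chen} in multi-task learning, and of
\citet[Appendix B]{nielsen25} for the present family. In the most economical form
that we know, their method takes four steps after \eqref{eq:odds}:
\begin{enumerate}
\item Select $M$ pairs of targets and $M$ inputs whose representations form
invertible matrices $L^*$ and $N^*$.
\item Deduce from $N'^\top L'=N^{*\top}L^*$ that $L'$ is invertible.
\item Solve $L'^\top f'=L^{*\top}f^*$ for $f'$.
\item Substitute back, or solve a second system, to find $\Delta g'$.
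\end{enumerate}
The dimension count does the work of all four. It treats $f$ and $\Delta g$ in the
same sentences, and it defines $A$ and $B$ without any choices. By comparison,
\citet{nielsen26} express $A$ through a selected set of labels and show separately
that the selection does not matter. The earlier method is elementary too. Relative
to its shortest form, our saving is mainly in the number of steps and auxiliary
objects; relative to the original proof, it is also a large saving in length.

The linear algebra behind the theorem is classical. It is a version of the
uniqueness of full-rank factorizations \citep[see][]{piziak} and of minimal
representations of exponential families \citep{barndorff}. The idea of describing
a transpose through the orthogonal complement of a graph comes from the treatment
of adjoint operators by \citet{vonneumann}. It is also familiar from the relation
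between generator and parity-check matrices of a linear code. We invoke none of
these results. Our contribution is to apply the graph idea to linear
identifiability, where we have not seen it used.

Other recent work changes the hypotheses. \citet{marconato} describe the
equivalence that remains without diversity or equal widths, and
\citet{nielsen25,nielsen26} study models whose predictions are only close. We do
not reprove those extensions.

\section{Conclusion}

Equal predictions make two subspaces of $\R^{2M}$ orthogonal, and diversity gives
each of them dimension at least $M$. They are therefore the graphs of mutually dual
changes of basis. This proves linear identifiability, up to the translation of $g$
that a softmax cannot detect.

\begin{thebibliography}{13}

\bibitem[Barndorff-Nielsen(1978)]{barndorff}
O.~Barndorff-Nielsen.
\emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.

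\bibitem[Chen et~al.(2023)]{chen}
W.~Chen, J.~Horwood, J.~Heo, and J.~M. Hern\'andez-Lobato.
Leveraging Task Structures for Improved Identifiability in Neural Network
Representations. arXiv:2306.14861, 2023.

\bibitem[Hyv\"arinen et~al.(2018)]{hyvarinen}
A.~Hyv\"arinen, H.~Sasaki, and R.~E. Turner.
Nonlinear ICA Using Auxiliary Variables and Generalized Contrastive Learning.
arXiv:1805.08651, 2018.

\bibitem[Khemakhem et~al.(2020)]{khemakhem}
I.~Khemakhem, R.~P. Monti, D.~P. Kingma, and A.~Hyv\"arinen.
ICE-BeeM: Identifiable Conditional Energy-Based Deep Models.
arXiv:2002.11537, 2020.

\bibitem[Lachapelle et~al.(2023)]{lachapelle}
S.~Lachapelle, T.~Deleu, D.~Mahajan, I.~Mitliagkas, Y.~Bengio, S.~Lacoste-Julien,
and Q.~Bertrand.
Synergies between Disentanglement and Sparsity: Generalization and Identifiability
in Multi-Task Learning. In \emph{ICML}, 2023. arXiv:2211.14666.

\bibitem[Marconato et~al.(2025)]{marconato}
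E.~Marconato, S.~Lachapelle, S.~Weichwald, and L.~Gresele.
All or None: Identifiable Linear Properties of Next-Token Predictors in Language
Modeling. In \emph{AISTATS}, 2025. arXiv:2410.23501.

\bibitem[Nielsen et~al.(2025)]{nielsen25}
B.~M.~G. Nielsen, E.~Marconato, A.~Dittadi, and L.~Gresele.
When Does Closeness in Distribution Imply Representational Similarity? An
Identifiability Perspective. In \emph{NeurIPS}, 2025. arXiv:2506.03784.

\bibitem[Nielsen et~al.(2026)]{nielsen26}
B.~M.~G. Nielsen, E.~Marconato, L.~Gresele, A.~Dittadi, and S.~Buchholz.
Logit Distance Bounds Representational Similarity. In \emph{ICML}, 2026.
arXiv:2602.15438.

\bibitem[Piziak and Odell(1999)]{piziak}
R.~Piziak and P.~L. Odell.
Full Rank Factorization of Matrices. \emph{Mathematics Magazine}, 72:193--201, 1999.

\bibitem[Roeder et~al.(2020)]{roeder}
G.~Roeder, L.~Metz, and D.~P. Kingma.
On Linear Identifiability of Learned Representations. arXiv:2007.00810, 2020.

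\bibitem[Sohn(2016)]{sohn}
K.~Sohn.
Improved Deep Metric Learning with Multi-class N-Pair Loss Objective.
In \emph{NeurIPS}, 2016.

\bibitem[von Neumann(1932)]{vonneumann}
J.~von Neumann.
\"Uber adjungierte Funktionaloperatoren. \emph{Annals of Mathematics},
33:294--310, 1932.

\bibitem[Zimmermann et~al.(2021)]{zimmermann}
R.~S. Zimmermann, Y.~Sharma, S.~Schneider, M.~Bethge, and W.~Brendel.
Contrastive Learning Inverts the Data Generating Process. In \emph{ICML}, 2021.

\end{thebibliography}

\appendix
\section{Counterexamples to Stronger Statements}\label{app:examples}

The proof of Theorem~\ref{th:main} does not depend on this appendix. In both
examples $M=1$, and the parameter space consists of the two models shown.

\subsection{The Translation Cannot Be Omitted}\label{app:shift}

Let $\X=\{1,2\}$ and $S=\Y=\{0,1\}$, and set
\[
f^*(x)=f'(x)=x,\qquad g^*(y)=y,\qquad g'(y)=y+1 .
\]
Then $p'=p^*$, and (D1) holds with $L^*=L'=1$. The matrix in (D2) for $\theta^*$ is
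\begin{equation}\label{eq:matrix}
\begin{pmatrix}-\log(1+e)&-\log(1+e^2)\\ 1&2\end{pmatrix},
\end{equation}
whose determinant $\log(1+e^2)-2\log(1+e)$ is negative. Since $Z'=Z^*+x$, the matrix
for $\theta'$ is obtained by subtracting the second row from the first, and is also
invertible. Thus all the original hypotheses hold. Yet $g^*(0)=0$ and $g'(0)=1$, so
no $B$ satisfies $g'=Bg^*$.

In \citet[Appendix C]{roeder}, the translation is lost in the final step. The first
column of the row-reduction matrix is deleted there, although it multiplies a
coordinate equal to $1$.

\subsection{Equality on the Support Needs Overlap}\label{app:support}

Let $\X=\{\pm1,\pm2\}$ and $\Y=\{-1,0,1\}$. In the data, let $x$ occur only with
$S=\{0,\operatorname{sign}x\}$. Set $f^*(x)=x$, $g^*(y)=y$, and
\[
f'(x)=\begin{cases}x,&x>0,\\ 2x,&x<0,\end{cases}
\qquad
g'(y)=\begin{cases}y,&y\ge0,\\ y/2,&y<0.\end{cases}
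\]
On the support of the data both models have score $xy$, so their predictions there
are equal. The pair $(\operatorname{sign}x,0)$ verifies (D1). For (D2), use the
inputs $1,2$ when $y\in\{0,1\}$, and the inputs $-1,-2$ when $y=-1$. Each resulting
matrix is \eqref{eq:matrix} with its second row multiplied by $1$, $-1$ or $-2$, and
so is invertible. However, $f'(1)=f^*(1)$ and $f'(-1)=2f^*(-1)$, so no $A$ satisfies
$f'=Af^*$.

\end{document}
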